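# Optimal Shrinkage of a Large-Dimensional Covariance Matrix under Geodesic and Other Spectral Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how sample eigenvalues should be shrunk when accuracy is measured by the geodesic (Fisher–Rao) distance between covariance matrices. The ratio of dimension to sample size tends to a limit in $(0,1)$. The population eigenvalues are bounded away from zero and infinity and have an arbitrary limiting distribution. There are four results.

1. For normal data, one explicit integral gives the exponential order of every principal minor of the precision matrix in the basis of sample eigenvectors. It is built from the shrinkage function that is optimal under Stein's loss.
2. For i.i.d. variates with four moments, this integral determines the limiting loss of every shrinkage function bounded away from zero and infinity, under the geodesic, Bures–Wasserstein, nuclear-norm and other spectral losses.
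3. Under geodesic loss, the optimal shrinkage function is the unique solution of an explicit equation. An estimator without tuning parameters attains its loss.
4. For normal data, that estimator asymptotically matches the best eigenvalues chosen with knowledge of the population matrix. It is also asymptotically minimax, among all estimators, over orientations of the population eigenvectors.

KEY WORDS: Geodesic distance, large-dimensional asymptotics, nonlinear shrinkage, principal minors, Stein's loss.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When the number of variables is comparable to the number of observations, the sample covariance matrix can be improved by keeping its eigenvectors and changing its eigenvalues (Stein, 1986). The best change depends on the loss function. Ledoit and Wolf (2013) find it by computing the large-dimensional limit of the loss and minimizing that limit over shrinkage functions. They do so for Stein's loss, the Frobenius loss and three relatives of these.

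All five losses involve the sample eigenvectors $u_i$ only through $u_i'\Sigma u_i$ and $u_i'\Sigma^{-1}u_i$, whose limits are due to Ledoit and Péché (2011). The natural distances between covariance matrices do not have this property. The main example is the geodesic distance on the manifold of positive-definite matrices (Moakher and Batchelor, 2006; Bhatia, 2007). It depends on the whole spectrum of $\Sigma^{-1}\widetilde S$, where $\widetilde S$ is the estimator. Ledoit and Wolf (2013) appeal to this geometry to motivate their Symmetrized Stein's loss, and Ledoit and Wolf (2021) work with a log-Euclidean substitute.

Several other lines of work come close. Donoho et al. (2018) treat many losses when all but finitely many population eigenvalues are equal. Couillet et al. (2019) estimate distances between population covariance matrices. Tiomoko et al. (2019) minimize such an estimate over candidate matrices, but its consistency requires a candidate that is independent of the data. Free probability shows that limiting losses exist for continuous shrinkage functions. For polynomial ones, they can be computed from a matrix equation that involves the population spectrum and grows with the degree (Belinschi et al., 2017). To our knowledge, the optimal shrinkage function under geodesic loss has not been found for a general spectrum.

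Our main theorem extends the Ledoit–Péché formula from the diagonal of $(u_i'\Sigma^{-1}u_j)$ to all of its $2^p$ principal minors. The answer is in closed form, and it requires only the limiting sample spectrum and the oracle for Stein's loss. Summing the minors gives $\det(\Sigma^{-1}+D)$ for every positive-definite $D$ with the sample eigenvectors. This determinant yields the spectra on which the other losses depend. In this sense, the solution for Stein's loss contains the solution for all of them.

The proof uses the fact that, for normal data, the sample eigenvectors follow a Harish-Chandra–Itzykson–Zuber measure given the sample eigenvalues. Complex functions like the one in our formula occur in the asymptotics of that measure (Matytsin, 1994; Guionnet, 2004) and in the moment formulas of Bufetov and Gorin (2015). Bernard and Hruza (2024) study submatrices of random matrices with prescribed cyclic cumulants. We do not use these results. The steps specific to our problem are an inequality that rules out contributions from gaps in the spectrum, and uniformity over all minors.

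Section 2 sets out the framework. Section 3 gives the formula for the minors and the resulting limiting losses. Section 4 solves the geodesic problem, Section 5 constructs feasible estimators, and Section 6 concludes. The proofs are in the appendix.

## 2 Large-Dimensional Framework

### 2.1 Assumptions

**Assumption 2.1 (Dimension).** *The number of variables $p=p(n)$ satisfies $p/n\to c\in(0,1)$.*

**Assumption 2.2 (Population Covariance Matrix).** *$\Sigma_n$ is nonrandom and symmetric, with eigenvalues in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $H$.*

**Assumption 2.3 (Data Generating Process).** *We observe $Y_n=X_n\sqrt{\Sigma_n}$. The entries of the $n\times p$ matrix $X_n$, called the variates, are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.*

Write $S_n=Y_n'Y_n/n=U_n\Lambda_nU_n'$, with eigenvalues $\lambda_1\le\dots\le\lambda_p$ and empirical distribution $F_n$. The precision matrix in the sample eigenbasis is
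$$\Omega_n:=U_n'\Sigma_n^{-1}U_n .$$
We drop the index $n$ when convenient. Throughout, $\mathcal I$ is an arbitrary compact interval in $(0,\infty)$.

**Definition 2.1 (Estimators).** *For $d\in(0,\infty)^p$, let $\widetilde S_n(d):=U_n\mathsf{Diag}(d)U_n'$.*

**Definition 2.2 (Loss Functions).** *A spectral loss $\mathcal L_n(\Sigma,\widetilde S)$ is a fixed finite sum of terms $p^{-1}\mathsf{Tr}\,g(P)$, where $g$ is continuous and $P$ is $\Sigma$ or one of*
$$\Sigma^{-1}\widetilde S,\qquad \Sigma\widetilde S,\qquad \Sigma^{-1}-\widetilde S^{-1},\qquad \Sigma-\widetilde S .$$
*The geodesic loss is $\mathcal L_n^G(\Sigma,\widetilde S):=p^{-1}\mathsf{Tr}\log^2(\Sigma^{-1}\widetilde S)$.*

The class contains the five losses of Ledoit and Wolf (2013). It also contains the nuclear-norm loss $p^{-1}\mathsf{Tr}|\Sigma-\widetilde S|$ and the Bures–Wasserstein loss $p^{-1}\mathsf{Tr}[\Sigma+\widetilde S-2(\Sigma\widetilde S)^{1/2}]$.

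### 2.2 Known Limits

The distribution $F_n$ converges to the Marčenko–Pastur law $F$ of $(c,H)$, which depends continuously on this pair (Silverstein, 1995). With probability tending to one, all $\lambda_i$ lie in a compact interval $J\subset(0,\infty)$ determined by $c,\underline h,\overline h$ (Bai and Yin, 1993). We take $J$ to contain $\mathsf{Supp}(F)$ in its interior.

The Stieltjes transform $m_F(z)=\int(y-z)^{-1}dF(y)$ extends continuously from $\mathbb C^+$ to the real axis, with boundary values $\breve m_F$. The density $F'=\mathsf{Im}[\breve m_F]/\pi$ is continuous (Silverstein and Choi, 1995). For $x>0$, put
$$\theta(x):=\frac{1-c}{x}-2c\,\mathsf{Re}[\breve m_F(x)] .$$
On $\mathsf{Supp}(F)$, the oracles for Stein's loss and for the Frobenius loss are
$$\varphi^*(x)=\frac1{\theta(x)},\qquad \varphi^\circ(x)=\frac{x}{|1-c-cx\,\breve m_F(x)|^2}.$$

We use the following results of Ledoit and Péché (2011) for normal variates only. Weakly and almost surely,
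$$\frac1p\sum_i\Omega_{ii}\,\delta_{\lambda_i}\to\theta\,dF,\qquad \frac1p\sum_i(\Omega^{-1})_{ii}\,\delta_{\lambda_i}\to\varphi^\circ dF . \tag{2.1}$$
The Stieltjes transform of $\theta\,dF$ is $\int t^{-1}\{t[1-c-czm_F(z)]-z\}^{-1}dH(t)$. Letting $z\to0$ gives
$$(1-c)\int\frac{\theta(x)}x\,dF(x)=\int t^{-2}\,dH(t). \tag{2.2}$$

A vector $d\in\mathbb R^p$ is identified with the step function in $L^2(F)$ that equals $d_i$ on the cell $\{x:(i-1)/p<F(x)\le i/p\}$. In particular, a set $A\subset\{1,\dots,p\}$ defines a function $\mathbb 1_A$.

## 3 The Precision Matrix in the Sample Eigenbasis

### 3.1 Principal Minors

Let $\mathcal A:=\{a\in L^2(F):0\le a\le1\}$, which is compact and metrizable in the weak topology. For $a\in\mathcal A$, let $m_a$ be the Stieltjes transform of $a\,dF$. Its boundary values $\breve m_a$ exist almost everywhere. Define
$$Z_a(x):=\theta(x)+c\,\breve m_a(x),\qquad \mathcal M(a):=\frac1{\pi c}\int_0^\infty\mathsf{Im}\big[Z_a\log Z_a-Z_a\big]\,dx, \tag{3.1}$$
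with arguments taken in $[0,\pi]$. By Lemma A.1, the integrand vanishes wherever $F'$ does. Let $\Omega_A$ be the principal submatrix of $\Omega$ indexed by $A$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3 with normal variates,*
$$\max_{A\subset\{1,\dots,p\}}\Big|\frac1p\log\det\Omega_A-\mathcal M(\mathbb 1_A)\Big|\xrightarrow{P}0 .$$
*The functional $\mathcal M$ is weakly continuous on $\mathcal A$.*

Weak continuity means that, to exponential order, a minor depends only on the proportion of indices that $A$ takes from each part of the spectrum.

### 3.2 Determinants

Let $\mathsf{Ent}(a):=-a\log a-(1-a)\log(1-a)$. For a measurable function $d$ bounded away from zero and infinity, define
$$\mathcal D(d):=\max_{a\in\mathcal A}\Big\{\mathcal M(a)+\int\big[\mathsf{Ent}(a)+(1-a)\log d\,\big]dF\Big\}. \tag{3.2}$$

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold.*

*(i) For normal variates,*
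$$\sup_{d\in(0,\infty)^p}\Big|\frac1p\log\det\big(\Omega+\mathsf{Diag}(d)\big)-\mathcal D(d)\Big|\xrightarrow{P}0 .$$

*(ii) For general variates, let $d_n\in\mathcal I^p$ be random vectors that converge in $L^2(F)$, in probability, to a nonrandom function $d$. Then $p^{-1}\log\det(\Omega+\mathsf{Diag}(d_n))\xrightarrow{P}\mathcal D(d)$.*

The maximization in (3.2) reduces to an equation. With PV denoting the principal value, put
$$R_a(x):=|Z_a(x)|\exp\Big(-\frac1\pi\,\mathrm{PV}\!\int_0^\infty\frac{\arg Z_a(y)}{y-x}\,dy\Big).$$

**Proposition 3.1.** *The maximand in (3.2) is concave and has a unique maximizer $a_d$. Among functions bounded away from $0$ and $1$, it is the only solution of*
$$a=\frac{R_a}{R_a+d}\qquad F\text{-almost everywhere.} \tag{3.3}$$
*Moreover, $1/\overline h\le R_{a_d}\le1/\underline h$.*

### 3.3 Limits of Spectral Losses

**Theorem 3.3.** *Suppose Assumptions 2.1–2.3 hold, and let $\varphi$ be measurable with values in $\mathcal I$. For each $P$ below, there is a unique compactly supported law $G_\varphi^P$ with the stated transform for all large $s$.*

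| $P$ | $\int\log(s+t)\,dG^P_\varphi(t)$ |
|---|---|
| $\Sigma^{-1}\widetilde S$ | $\mathcal D(s/\varphi)+\int\log\varphi\,dF$ |
| $\Sigma\widetilde S$ | $\mathcal D(\varphi/s)+\log s-\mathcal M(1)$ |
| $\Sigma^{-1}-\widetilde S^{-1}$ | $\mathcal D(s-1/\varphi)$ |
| $\Sigma-\widetilde S$ | $\mathcal D\big(1/(s-\varphi)\big)+\int\log(s-\varphi)\,dF-\mathcal M(1)$ |

*Given a spectral loss, define $\mathcal L(\varphi)$ by replacing each $p^{-1}\mathsf{Tr}\,g(P)$ with $\int g\,dG_\varphi^P$, where $G^\Sigma_\varphi:=H$.*

*(i) If $d_n\in\mathcal I^p$ converges to $\varphi$ in $L^2(F)$ in probability, then $\mathcal L_n(\Sigma_n,\widetilde S_n(d_n))\xrightarrow{P}\mathcal L(\varphi)$.*

*(ii) For normal variates, $\sup_{d\in\mathcal I^p}|\mathcal L_n(\Sigma_n,\widetilde S_n(d))-\mathcal L(d)|\xrightarrow{P}0$.*

Every entry of the table is expressed through $c$, $F$ and $\varphi$ alone.

## 4 Shrinkage in Large Dimensions under Geodesic Loss

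**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, and let $\varphi$ range over the measurable functions bounded away from zero and infinity.*

*(i) The limiting geodesic loss is*
$$\mathcal L^G(\varphi)=2\int_0^\infty\Big\{\mathcal D\Big(\frac s\varphi\Big)+\frac{s\int\log\varphi\,dF-\mathcal M(1)}{1+s}-\log(1+s)\Big\}\fr{ds}s . \tag{4.1}$$

*(ii) It is strongly convex in $\log\varphi$ and has a unique minimizer $\varphi^G$ in $L^2(F)$. This function is the only solution of*
$$\int_0^\infty\Big\{a_{s/\varphi}(x)-\frac1{1+s}\Big\}\frac{ds}s=0\qquad\text{for }F\text{-almost every }x. \tag{4.2}$$

*(iii) $\varphi^*\le\varphi^G\le\varphi^\circ$ holds $F$-almost everywhere.*

**Remark 4.1 (Symmetrized Stein's loss).** The oracle $\sqrt{\varphi^*\varphi^\circ}$ of Ledoit and Wolf (2013) also satisfies (iii), but it can differ from $\varphi^G$. Let the variates be normal. Draw $\Sigma^{-1}$ from the Wishart law with mean $I$ and $N-n$ degrees of freedom, where $p/N\to y\in(0,c/(1+c))$.

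By conjugacy, $\psi(\Lambda)^{1/2}\Omega\,\psi(\Lambda)^{1/2}$ is Wishart with mean $I$ and $N$ degrees of freedom, where $\psi(x)=(N-n+nx)/N$. By orthogonal invariance, this matrix, its inverse and its logarithm have asymptotically constant diagonals. The Marčenko–Pastur law and the first-order condition (B.2) then give
$$\log\frac{\varphi^G}{\varphi^*}=\sum_{k\ge1}\frac{y^k}{k(k+1)}<\sum_{k\ge1}\frac{y^k}{2k}=\log\frac{\sqrt{\varphi^*\varphi^\circ}}{\varphi^*}.\quad■$$

Recovering $H$ from $F$ is a deconvolution problem. The next result shows that the geodesic loss does not inherit its instability.

**Proposition 4.1.** *Let $\widetilde H$ be another law on $[\underline h,\overline h]$. Let $\widetilde F$ and $\widetilde{\mathcal L}^G$ correspond to $(c,\widetilde H)$, and suppose $\|\widetilde F'-F'\|_{L^2(\mathbb R)}\le\delta\le1/2$. Then every Borel function $\varphi:J\to\mathcal I$ satisfies*
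$$|\widetilde{\mathcal L}^G(\varphi)-\mathcal L^G(\varphi)|\le C\delta\log^2(1/\delta),$$
*where $C$ does not depend on $\widetilde H$, $\delta$ or $\varphi$.*

## 5 Optimal Covariance Matrix Estimation

By Theorem 3.3(ii), two normal experiments with the same $(c,H)$ have uniformly close loss functions. The optimal eigenvalues can therefore be taken from one simulated experiment, in which the population matrix is known.

1. Choose $\widehat\tau\in[\lambda_1,\lambda_p]^p$ to minimize the Wasserstein distance between $F_n$ and the Marčenko–Pastur law with concentration $p/n$ and population eigenvalues $\widehat\tau$. Put $\widehat T:=\mathsf{Diag}(\widehat\tau)$.
2. Simulate $n$ observations from $N(0,\widehat T)$. Let $U^\sharp$ hold their sample eigenvectors, in increasing order of eigenvalue.
3. Let $\widehat d$ minimize $\mathcal L_n(\widehat T,U^\sharp\mathsf{Diag}(d)U^{\sharp\prime})$ over $\mathcal I^p$, and return $\widehat S_n:=\widetilde S_n(\widehat d\,)$.

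For geodesic loss we minimize over all of $(0,\infty)^p$ and call the result $\widehat S_n^G$. Step 3 is then a smooth, strongly convex problem in $\log d$, and no tuning parameter remains.

Step 1 is a variant of the QuEST estimator of Ledoit and Wolf (2015). Lolas and Ying (2021) use simulation from an estimated spectrum to evaluate oracle quadratic forms in an additive noise model.

**Theorem 5.1.** *Suppose Assumptions 2.1–2.3 hold.*

*(i) $\mathcal L_n^G(\Sigma_n,\widehat S_n^G)\xrightarrow{P}\mathcal L^G(\varphi^G)$.*

*(ii) For normal variates and every spectral loss,*
$$\mathcal L_n(\Sigma_n,\widehat S_n)-\min_{d\in\mathcal I^p}\mathcal L_n\big(\Sigma_n,\widetilde S_n(d)\big)\xrightarrow{P}0 .$$
*Under geodesic loss, the same holds for $\widehat S_n^G$ with the minimum taken over $(0,\infty)^p$.*

*(iii) For normal variates, let $\mathcal O_n$ be the set of symmetric matrices with the eigenvalues of $\Sigma_n$. Then*
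$$\lim_{n\to\infty}\inf_{\widetilde S}\sup_{\Sigma\in\mathcal O_n}\mathbb E_\Sigma\,\mathcal L_n^G(\Sigma,\widetilde S)=\lim_{n\to\infty}\sup_{\Sigma\in\mathcal O_n}\mathbb E_\Sigma\,\mathcal L_n^G(\Sigma,\widehat S_n^G)=\mathcal L^G(\varphi^G).$$
*The infimum is over all positive-definite estimators, including those that know the population eigenvalues.*

The reduction to a uniform prior on orientations in (iii) is classical. Yekutieli et al. (2026) compute the corresponding Bayes rules by posterior sampling for the Frobenius, Stein and squared Stein losses.

## 6 Concluding Remarks

The method of minimizing a limiting loss extends to losses that couple all the sample eigenvectors. The required information is contained in the principal minors of $\Omega$, and these are given by the single integral (3.1). This solves the shrinkage problem for the geodesic distance itself.

Three questions remain open. The first is the singular case $c>1$, where the null space of the sample covariance matrix needs a separate analysis. The second is whether the statements that are uniform over all $A$ or all $d$ hold without normality. The third is the rate of convergence in Theorem 5.1, for which Proposition 4.1 supplies a stability bound.

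# Appendix

The letter $C$ denotes constants that do not depend on $n$. We use two standard facts. First, the Hilbert transform is bounded and antisymmetric on $L^2(\mathbb R)$.

Second, let $f$ be analytic on $\mathbb C^+$ with bounded imaginary part. Suppose it extends analytically to a neighborhood of infinity, is real on the real axis there, and vanishes at infinity. Then the Poisson formula gives
$$f(z)=\frac1\pi\int\frac{\mathsf{Im}\,f(t+\mathrm i0)}{t-z}\,dt . \tag{A.1}$$

## A Proofs of the Results in Section 3

### A.1 An Inequality Where the Density Vanishes

Let $\underline F:=(1-c)\mathbb 1_{[0,\infty)}+cF$.

**Lemma A.1.** *If $x>0$ and $F'(x)=0$, then $\mu(x):=-\breve m_{\underline F}(x)$ is positive and*
$$\int_{y>x}\frac{d\underline F(y)}{y-x}\le\mu(x),\qquad\int_{y<x}\frac{d\underline F(y)}{x-y}\le2\mu(x). \tag{A.2}$$
*Consequently $Z_a(x)\ge0$ for every $a\in\mathcal A$.*

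**Proof of Lemma A.1.** The function $\omega(z):=-1/m_{\underline F}(z)$ maps $\mathbb C^+$ into itself. The Marčenko–Pastur equation reads $z=\zeta(\omega(z))$, where
$$\zeta(\omega):=\omega+c\int\frac{t\omega}{\omega-t}\,dH(t).$$
Taking imaginary parts gives $c\int t^2|\omega(z)-t|^{-2}dH<1$.

As $z\to x$, $\omega(z)$ tends to a real number $\omega_0=1/\mu(x)$, which is finite because $\zeta(\infty)=\infty$. Fatou's lemma gives $c\int t^2(\omega_0-t)^{-2}dH\le1$, and uniform integrability gives $\zeta(\omega_0)=x$. Since $\zeta\le0$ on $(-\infty,0]$, we have $\omega_0>0$.

Suppose first that $\omega_0\notin\mathsf{Supp}(H)$ and $\zeta'(\omega_0)>0$. Then $x\notin\mathsf{Supp}(\underline F)$, and near $x$ the function $\omega$ is the increasing local inverse of $\zeta$ at $\omega_0$ (Silverstein and Choi, 1995, Theorems 4.1–4.2). Put $K(\omega):=(\zeta(\omega)-x)/(\omega-\omega_0)$. Direct computation gives
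$$\frac{K(\omega)}{\omega-\omega_0}=\frac{\zeta'(\omega_0)}{\omega-\omega_0}+c\int\frac{t^2}{(\omega_0-t)^2}\,\frac{dH(t)}{\omega-t}.$$
The right-hand side has negative imaginary part on $\mathbb C^+$, so $|\arg K|<\pi$ there. By (A.1), $\log K(\omega)=\int\xi(t)(t-\omega)^{-1}dt$ with $|\xi|\le1$. The function $\xi$ vanishes near $\omega_0$ and near infinity, where $K$ is analytic and positive.

Let $\mathcal C$ be the positively oriented circle with diameter $[x',x'']$, where $x'$ is slightly larger than $x$ and $x''$ is large. The curve $\omega(\mathcal C)$ winds once around the interval $(\omega(x'),\omega(x''))\subset(\omega_0,\infty)$, and around no other real point. Changing variables as in Mestre (2008),
$$\begin{aligned}
\int_{y>x}\frac{d\underline F(y)}{y-x}&=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{dz}{\omega(z)(z-x)}
=\frac1{2\pi\mathrm i}\oint_{\omega(\mathcal C)}\Big(\frac1{\omega-\omega_0}+\frac{K'(\omega)}{K(\omega)}\Big)\frac{d\omega}\omega\\
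&=-\int_{\omega(x')}^{\omega(x'')}\frac{\xi(t)}{t^2}\,dt\le\frac1{\omega_0}.
\end{aligned}$$

In general, replace the measure $cH$ by $(1-\varepsilon)cH$ restricted to $\{|t-\omega_0|\ge\varepsilon\}$. The preceding case applies to the new model at $x_\varepsilon:=\zeta_\varepsilon(\omega_0)$. As $\varepsilon\to0$, we have $x_\varepsilon\to x$ and $\underline F_\varepsilon\to\underline F$ weakly. The integrand $\mathbb 1_{\{y>x\}}/(y-x)$ is lower semicontinuous in $(x,y)$, so the first inequality in (A.2) follows.

Monotone convergence in $\mathsf{Re}\,m_{\underline F}(x+\mathrm i\eta)$ shows that the second integral in (A.2) equals the first plus $\mu(x)$. Finally, $Z_a(x)=\mu(x)-c\,\breve m_{1-a}(x)$, which is nonnegative by the first inequality. ■

### A.2 Proof of Theorem 3.1

Give the sample eigenvectors independent random signs, which changes no principal minor. By the Wishart density, the conditional law of $U$ given $\Lambda$ has density proportional to
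$$\exp\{-\tfrac n2\mathsf{Tr}(\Lambda\Omega)\} \tag{A.3}$$
with respect to Haar measure. Put $\theta_i:=\mathbb E[\Omega_{ii}\mid\Lambda]$. By (2.1), every subsequence has a further subsequence along which, almost surely,
$$\text{all }\lambda_i\in J\text{ eventually},\qquad F_n\to F,\qquad\frac1p\sum_i\theta_i\delta_{\lambda_i}\to\theta\,dF . \tag{A.4}$$
It therefore suffices to argue conditionally on a fixed sequence of eigenvalues satisfying (A.4). In this subsection, $\mathbb P$ and $\mathbb E$ refer to (A.3).

Let $i,j\in A$ be distinct, let $G=f(\Omega_A)$ for a scalar function $f$, and let $E$ be an event determined by the eigenvalues of $\Omega_A$. Rotate $U$ in the $(i,j)$ plane, with a suitable orientation. This leaves $E$ unchanged. It changes $G_{ij}$ at rate $G_{jj}-G_{ii}$, and $\mathsf{Tr}(\Lambda\Omega)$ at rate $2(\lambda_i-\lambda_j)\Omega_{ij}$. Invariance of Haar measure gives
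$$\mathbb E[G_{ii}-G_{jj}\mid E]=n(\lambda_j-\lambda_i)\,\mathbb E[\Omega_{ij}G_{ij}\mid E]. \tag{A.5}$$

Write $\Xi:=\Omega-\theta(\Lambda)$. We first show that $\Xi$ has little mass near the diagonal.

**Lemma A.2.** *As $\eta\searrow0$,*
$$\epsilon(\eta):=\limsup_n\frac1p\sum_{i,j}\frac{\eta^2}{(\lambda_i-\lambda_j)^2+\eta^2}\,\mathbb E\,\Xi_{ij}^2\longrightarrow0 .$$

**Proof of Lemma A.2.** By (A.5) with $G=\Omega$,
$$\frac1p\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2\,\mathbb E\,\Omega_{ij}^2}{(\lambda_i-\lambda_j)^2+\eta^2}=\frac2{np}\sum_{i,j}\frac{\theta_i(\lambda_j-\lambda_i)}{(\lambda_j-\lambda_i)^2+\eta^2}\longrightarrow2c\int\theta(x)\,\mathsf{Re}\,m_F(x+\mathrm i\eta)\,dF(x).$$
Also $p^{-1}\mathsf{Tr}\,\Omega^2\to\int t^{-2}dH$. Expanding $\Xi_{ii}^2$ and using (A.4),
$$\epsilon(\eta)=\int t^{-2}dH-2c\int\theta(x)\,\mathsf{Re}\,m_F(x+\mathrm i\eta)\,dF(x)-\int\theta^2dF .$$
Since $2c\,\mathsf{Re}\,\breve m_F+\theta=(1-c)/x$, the limit as $\eta\searrow0$ is zero by (2.2). ■

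The Schur complement of a diagonal entry in any principal submatrix of $\Omega$ lies in $[1/\overline h,1/\underline h]$. Hence
$$-\log\overline h\le\log\det\Omega_{A\cup\{i\}}-\log\det\Omega_A\le-\log\underline h\qquad(i\notin A). \tag{A.6}$$

**Lemma A.3.** *If $\mathbb 1_{A_n}\to a$ weakly along a subsequence, then $p^{-1}\log\det\Omega_{A_n}\to\mathcal M(a)$ in probability along it.*

**Proof of Lemma A.3.** Suppose first that $a$ is Lipschitz and bounded away from zero, and write $A=A_n$. Let $E$ be any event determined by the eigenvalues of $\Omega_A$, with $\mathbb P(E)\ge\delta>0$ for all $n$. It suffices to show that $p^{-1}\mathbb E[\log\det\Omega_A\mid E]\to\mathcal M(a)$, since $E$ may be the event of an upward or a downward deviation.

Pass to a subsequence along which the conditional mean of the eigenvalue counting measure of $\Omega_A$, divided by $p$, converges. The limit $\nu$ is a measure on $[1/\overline h,1/\underline h]$ with mass $\int a\,dF$.

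*Step 1: a linear equation.* Fix $s>0$ and $\eta>0$. Put $G:=(\Omega_A+sI)^{-1}$, $q_i:=\mathbb E[G_{ii}\mid E]$ and $z_i:=\lambda_i+\mathrm i\eta$. For $i\in A$,
$$1=(\theta(\lambda_i)+s)G_{ii}+\sum_{j\in A}\Xi_{ij}G_{ij}.$$
Multiply the $j$th summand by $1=[(\lambda_j-\lambda_i)-\mathrm i\eta]/(\lambda_j-z_i)$, take expectations given $E$, and apply (A.5). This yields
$$q_i\Big[\theta(\lambda_i)+s+\frac1n\sum_{j\in A}\frac1{\lambda_j-z_i}\Big]-\Big[1+\frac1n\sum_{j\in A}\frac{q_j}{\lambda_j-z_i}\Big]=\sum_{j\in A}\frac{\mathrm i\eta\,\mathbb E[\Xi_{ij}G_{ij}\mid E]}{\lambda_j-z_i}=:r_i . \tag{A.7}$$
Since $\sum_jG_{ij}^2\le s^{-2}$, the Cauchy–Schwarz inequality gives $\limsup_np^{-1}\sum_i|r_i|^2\le\epsilon(\eta)/(\delta s^2)$.

Convergence of quantiles gives $p^{-1}\sum_{i\in A}\delta_{\lambda_i}\to a\,dF$. Along a further subsequence, $p^{-1}\sum_{i\in A}q_i\delta_{\lambda_i}\to qa\,dF$, where $(s+1/\underline h)^{-1}\le q\le1/s$. Define
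$$w(z):=1+c\int\frac{q(y)a(y)}{y-z}\,dF(y).$$
For fixed $\eta$, both brackets in (A.7) converge uniformly as functions of $\lambda_i\in J$. Testing against continuous functions, we obtain
$$\int\big|q(x)[\theta(x)+s+c\,m_a(x+\mathrm i\eta)]-w(x+\mathrm i\eta)\big|^2a(x)\,dF(x)\le\frac{\epsilon(\eta)}{\delta s^2}.$$
Let $\eta\searrow0$. By Lemma A.2 and Fatou's lemma,
$$w(x+\mathrm i0)=q(x)\,[Z_a(x)+s]\qquad\text{for almost every }x\text{ with }F'(x)>0. \tag{A.8}$$

*Step 2: solution for large $s$.* Since $q>0$, (A.8) determines $\arg w$ where $F'>0$. Now let $F'(x)=0$. If $x\le\min J$, then $w(x)\ge1$. Otherwise $|w(x+\mathrm i0)-1|\le3\mu(x)/s$ by Lemma A.1, and $\mu$ is bounded on this range. So for all large $s$, $\arg w=0$ wherever $F'=0$.

Apply (A.1) to $\log w$ and compare the coefficients of $1/z$. This gives
$$\int\frac{d\nu(t)}{t+s}=\int qa\,dF=\frac1{\pi c}\int_{\mathsf{Supp}(F)}\arg[Z_a(x)+s]\,dx . \tag{A.9}$$

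*Step 3: continuation in $s$.* The function
$$\breve m_a(x)=a(x)\breve m_F(x)+\int\frac{a(y)-a(x)}{y-x}\,dF(y)$$
is continuous. Where $F'>0$, we have $\mathsf{Im}\,Z_a=\pi caF'>0$. Where $F'=0$, Lemma A.1 gives $Z_a\ge0$. Thus $Z_a(\mathsf{Supp}(F))$ is a compact subset of $\mathbb C^+\cup[0,\infty)$.

The first and last expressions in (A.9) are therefore real-analytic in $s>0$, and they agree for all $s>0$. Now use
$$\log t=\int_0^\infty\Big(\frac1{1+s}-\frac1{t+s}\Big)ds,\qquad\mathsf{Im}[Z\log Z-Z]=\int_0^\infty\Big(\frac{\mathsf{Im}\,Z}{1+s}-\arg(Z+s)\Big)ds .$$
Fubini's theorem gives $\int\log t\,d\nu(t)=\mathcal M(a)$, as required.

*Step 4: general $a$.* The map $a\mapsto Z_a$ is continuous from $L^2(F)$ to $L^2(J)$, because $F'$ is bounded. The function $Z\log Z-Z$ is continuous on the closed upper half-plane and has subquadratic growth. Hence $\mathcal M$ is continuous in norm.

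Approximate $a$ by a Lipschitz function $b\in\mathcal A$ bounded away from zero. Add or delete indices within the blocks of a slowly refining partition. This produces sets $A_n'$ with $\mathbb 1_{A_n'}\to b$ weakly and $\limsup|A_n\triangle A_n'|/p\le\int|a-b|\,dF$. The result follows from (A.6) on letting $b\to a$. ■

Lemma A.3 implies that $\mathcal M$ is weakly continuous. Indeed, let $a^{(k)}\to a$ weakly. Choose increasing $n_k$ and sets $A_{n_k}$ whose indicators are within $1/k$ of $a^{(k)}$ in a weak metric, and whose expected normalized log-determinants are within $1/k$ of $\mathcal M(a^{(k)})$. Then apply the lemma along $n_k$.

It remains to prove uniformity in $A$. Divide the indices into $K$ consecutive blocks $B_1,\dots,B_K$ whose sizes differ by at most one.

**Lemma A.4.** *Let $\varepsilon>0$. For every sufficiently large $K$, and then all large $n$, the following holds with probability at least $1-\varepsilon$, simultaneously for all $A$ and $A'$:*
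$$|\log\det\Omega_A-\log\det\Omega_{A'}|\le\varepsilon p+C\sum_k\big||A\cap B_k|-|A'\cap B_k|\big| .$$

**Proof of Lemma A.4.** Call a block narrow if its eigenvalues span at most $M/K$. The other blocks contain at most $Cp/M$ indices. By (A.6), we can fix $M$ so large that changing $A$ on those indices changes $\log\det\Omega_A$ by at most $\varepsilon p/3$.

Let $\Omega_k^\circ$ be the traceless part of $\Omega_{B_k}$, and put $\sigma^2:=p^{-1}\sum_{k\text{ narrow}}\|\Omega_k^\circ\|_F^2$. Lemma A.2 with $\eta=M/K$, together with the continuity of $\theta$, shows that $\limsup_n\mathbb E\sigma^2\to0$ as $K\to\infty$.

Let $\mathcal V$ be the product of the special orthogonal groups of the narrow blocks. Condition on the orbit $\{V\Omega V':V\in\mathcal V\}$, on which $\sigma$ is constant. On this orbit, the Cauchy–Schwarz inequality shows that $\mathsf{Tr}(\Lambda V\Omega V')$ differs from a constant by at most $pM\sigma/K$. By (A.3), the conditional law of $V$ has density at most $\exp(npM\sigma/K)$ with respect to Haar measure on $\mathcal V$.

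Consider Haar measure on a product of special orthogonal groups of orders at least $k$. A function that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp\{-(k-2)t^2/(24L^2)\}$ (Meckes, 2019, Theorem 5.17). The function $V\mapsto\log\det(V\Omega V')_A$ is $C\sqrt p$-Lipschitz. So the conditional probability that it deviates from its Haar mean by more than $\varepsilon p/3$ for some $A$ is at most
$$2^{p+1}\exp\Big\{\frac{npM\sigma-\varepsilon^2p^2/C}{K}\Big\}.$$

This tends to zero when $\sigma\le\sigma_0$, for a constant $\sigma_0>0$ that does not depend on $K$. Take $K$ so large that $\limsup_n\mathbb P(\sigma>\sigma_0)\le\varepsilon/2$. Within the narrow blocks, the Haar mean depends on $A$ only through the counts $|A\cap B_k|$. Unequal counts are handled by (A.6). ■

Since $\mathcal M$ is weakly continuous on a compact set, it has the following property.

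(U) Given $\varepsilon>0$ and any sufficiently large $K$, there is $\delta>0$ such that, for large $n$, $|\mathcal M(a)-\mathcal M(b)|\le\varepsilon$ whenever the averages of $a$ and $b$ over each block differ by at most $\delta$.

Now consider the sets made of the first $\lfloor\alpha_k|B_k|\rfloor$ indices of each block, with $\alpha$ in a fine finite grid in $[0,1]^K$. Lemma A.3 applies to each of these finitely many sequences. Lemma A.4 and (U) extend the approximation to all sets $A$. This proves Theorem 3.1. ■

### A.3 Proof of Theorem 3.2

The maximum in (3.2) exists because the maximand is weakly upper semicontinuous.

(i) Expand
$$\det(\Omega+\mathsf{Diag}(d))=\sum_A\det\Omega_A\prod_{i\notin A}d_i .$$
By Theorem 3.1, we may replace $\det\Omega_A$ by $\exp\{p\mathcal M(\mathbb 1_A)\}$. The error in the logarithm is $o_P(p)$, uniformly in $d$. Call the new sum $Q$, and choose $K$ as in (U).

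For a lower bound, take $a\in\mathcal A$ with cell averages $a_i$. Put each $i$ in $A$ independently with probability $a_i$. Jensen's inequality gives
$$\frac1p\log Q\ge\mathbb E\,\mathcal M(\mathbb 1_A)+\frac1p\sum_i\big[\mathsf{Ent}(a_i)+(1-a_i)\log d_i\big].$$
By (U) and Chebyshev's inequality, $\mathbb E\mathcal M(\mathbb 1_A)\ge\mathcal M(a)-\varepsilon-o(1)$ uniformly in $a$. Since $\mathsf{Ent}$ is concave, $p^{-1}\log Q\ge\mathcal D(d)-\varepsilon-o(1)$.

For an upper bound, group the sets by their block counts. There are at most $(p+1)^K$ groups. Within a group, draw $A$ with probability proportional to $\prod_{i\notin A}d_i$, and let $a_i$ be the probability that $i\in A$. Subadditivity of entropy gives
$$\log\sum_{A\text{ in the group}}\ \prod_{i\notin A}d_i\le\sum_i\big[\mathsf{Ent}(a_i)+(1-a_i)\log d_i\big].$$
By (U), $\mathcal M(\mathbb 1_A)\le\mathcal M(a)+\varepsilon$ throughout the group. Hence $p^{-1}\log Q\le\mathcal D(d)+\varepsilon+o(1)$.

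(ii) Both the normalized log-determinant and $\mathcal D$ are $1$-Lipschitz in $\log d\in L^1(F)$. So it suffices to treat $d_{n,i}=d(\lambda_i)$ with $d$ continuous. On the event that $\|S_n\|\le\max J$, the statistic $p^{-1}\log\det(\Sigma^{-1}+d(S_n))$ is uniformly approximated by statistics $f(X)=p^{-1}\mathsf{Tr}\,\Pi(\Sigma,S_n)$, with $\Pi$ a noncommutative polynomial. We compare $f(X)$ with its normal counterpart.

Truncate and restandardize the variates. This changes $X/\sqrt n$ by a matrix whose norm is asymptotically as small as we wish (Bai and Yin, 1993). We may thus assume that the variates are bounded. Every term of a derivative of $f$ contains a factor of rank one, so
$$|\partial^rf/\partial X_{ij}^r|\le Cp^{-1}n^{-r/2}(1+\|X\|/\sqrt n)^C,\qquad r=1,2,3 .$$
All moments of $\|X\|/\sqrt n$ are bounded when the entries are independent, centered and uniformly sub-Gaussian. Replacing the entries one at a time by normal ones therefore changes $\mathbb Ef$ by $O(n^{-1/2})$. The Efron–Stein inequality gives $\mathrm{Var}f=O(1/p)$. Hence (ii) follows from (i). ■

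### A.4 Proof of Proposition 3.1

Let $\mathcal E(a):=\mathcal M(a)+\int\mathsf{Ent}(a)\,dF$. For $u\in L^2(F)$, let
$$\Gamma(u):=\max_{a\in\mathcal A}\{\mathcal E(a)+\langle1-a,u\rangle\}.$$
This function is convex and Lipschitz.

*Uniqueness.* Put $D=\mathsf{Diag}(e^u)$ and $N=D^{1/2}(\Omega+D)^{-1}D^{1/2}$. The Hessian of $\log\det(\Omega+D)$ in $u$ has entries $\delta_{ij}N_{ii}-N_{ij}^2$. It is at most $I$, because $0\le N\le I$ and the matrix $(N_{ij}^2)$ is positive semidefinite. By Theorem 3.2 and density,
$$\Gamma(u+v)+\Gamma(u-v)-2\Gamma(u)\le\|v\|^2 .$$
So $\Gamma$ is differentiable. Every maximizer $a$ supplies the subgradient $1-a$, and the maximizer is therefore unique.

*Concavity.* Fix $a\in\mathcal A$. Let $u_\varepsilon$ minimize $\Gamma(u)-\langle1-a,u\rangle+\varepsilon\|u\|^2/2$, and let $b_\varepsilon$ be the maximizer defining $\Gamma(u_\varepsilon)$. The first-order condition is $b_\varepsilon-a=\varepsilon u_\varepsilon$. Since $\varepsilon\|u_\varepsilon\|^2/2\le\Gamma(0)-\mathcal E(a)$, we have $b_\varepsilon\to a$ in norm. Moreover,
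$$\mathcal E(b_\varepsilon)=\Gamma(u_\varepsilon)-\langle1-a,u_\varepsilon\rangle+\varepsilon\|u_\varepsilon\|^2\ge\inf_u\{\Gamma(u)-\langle1-a,u\rangle\}\ge\mathcal E(a).$$
Letting $\varepsilon\to0$ exhibits $\mathcal E$ as an infimum of affine functions.

*The equation.* Let $a$ be bounded away from $0$ and $1$, and let $b$ be bounded. Since $|Z_a|\ge\pi caF'$, we may differentiate (3.1) under the integral. Antisymmetry of the Hilbert transform gives
$$\frac d{d\varepsilon}\mathcal M(a+\varepsilon b)\Big|_{\varepsilon=0}=\int b\log|Z_a|\,dF+\frac1\pi\int\arg Z_a\;\mathsf{Re}\,\breve m_b\,dx=\int b\log R_a\,dF .$$
Applying (A.6) and Theorem 3.1 to nested sets shows that $1/\overline h\le R_a\le1/\underline h$. It also shows that $\mathcal M$ is Lipschitz in $L^1(F)$.

Since $\mathsf{Ent}$ has infinite slope at both endpoints, the maximizer $a_d$ is bounded away from $0$ and $1$. Its first-order condition is $\log R_a+\log[(1-a)/a]=\log d$, which is (3.3). Concavity makes this condition sufficient. ■

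### A.5 Proof of Theorem 3.3

We have $p^{-1}\log\det\Sigma\to-\mathcal M(1)$ by Theorem 3.1. For large $s$,
$$\begin{aligned}
sI+\Sigma^{-1}\widetilde S&=(\Sigma^{-1}+s\widetilde S^{-1})\widetilde S,\\
sI+\Sigma\widetilde S&=s\Sigma(\Sigma^{-1}+\widetilde S/s),\\
sI+\Sigma^{-1}-\widetilde S^{-1}&=\Sigma^{-1}+(sI-\widetilde S^{-1}),\\
sI+\Sigma-\widetilde S&=\Sigma[\Sigma^{-1}+(sI-\widetilde S)^{-1}](sI-\widetilde S).
\end{aligned}$$
Theorem 3.2 now shows that $p^{-1}\log\det(sI+P)$ is approximated by the tabulated expression. The approximation is pointwise in case (i) and uniform in case (ii).

For each $P$, the eigenvalues lie in a fixed compact interval. A law on that interval is determined by the values $\int\log(s+t)\,dG(t)$ at large integers $s$, since they determine its moments. This gives the existence and uniqueness of $G_\varphi^P$ as a limit. By compactness, sufficiently close agreement at finitely many such $s$ forces close agreement of $\int g\,dG$. Both assertions follow. ■

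## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

Differentiation in $\log t$ verifies that
$$\log^2t=2\int_0^\infty\Big\{\log\frac{s+t}{s+1}-\frac{\log t}{1+s}\Big\}\frac{ds}s . \tag{B.1}$$
The expression in braces is $O(\min(s,1/s))$, uniformly for $t$ in compact subsets of $(0,\infty)$. The first row of the table holds for all $s>0$, by the same proof. Integrating (B.1) against the corresponding law gives (4.1).

For $u\in\mathbb R^p$, let $L_n(u):=\mathcal L_n^G(\Sigma,\widetilde S_n(e^u))$. The triangle inequality shows that $\sqrt{L_n}$ is $1$-Lipschitz in the norm of $L^2(F)$. The semiparallelogram law for the geodesic distance (Bhatia, 2007, Section 6.1) gives
$$L_n\Big(\frac{u+v}2\Big)\le\frac{L_n(u)+L_n(v)}2-\frac{\|u-v\|^2}4 .$$
Both properties pass to the limit. Hence $\mathcal L^G$ has a unique minimizer among functions with values in $\mathcal I$, and every minimizing sequence converges to it in $L^2(F)$.

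Let $d^{\,o}$ be the unconstrained minimizer of the finite-sample loss, and put $D=\mathsf{Diag}(d^{\,o})$. Its first-order condition is
$$\big[\log(D^{1/2}\Omega D^{1/2})\big]_{ii}=0,\qquad i=1,\dots,p . \tag{B.2}$$
The scalar inequalities $1-1/t\le\log t\le t-1$ then give
$$\underline h\le1/\Omega_{ii}\le d_i^{\,o}\le(\Omega^{-1})_{ii}\le\overline h . \tag{B.3}$$

The remaining assertions concern only $(c,H)$, so we may take normal variates. For every $\mathcal I\supset[\underline h,\overline h]$, Theorem 3.3(ii) shows that $d^{\,o}$ is, in probability, a minimizing sequence for $\mathcal L^G$. The minimizer $\varphi^G$ therefore does not depend on $\mathcal I$, and
$$\|d^{\,o}-\varphi^G\|_{L^2(F)}\xrightarrow{P}0 . \tag{B.4}$$
Combining (B.3), (B.4) and (2.1) proves (iii).

Finally, perturb $\log\varphi$ in a bounded direction $v$. By Section A.4, the derivative of the expression in braces in (4.1) is
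$$\int\Big\{a_{s/\varphi}-\frac1{1+s}\Big\}v\,dF .$$
By Proposition 3.1, $|a_{s/\varphi}-(1+s)^{-1}|\le C\min(s,1/s)$. We may thus differentiate under the integral in $s$. So (4.2) is the first-order condition, and it is sufficient by convexity. ■

### B.2 Proof of Proposition 4.1

For every Borel function $a:J\to[0,1]$, boundedness of the Hilbert transform gives $\|Z_a\|_{L^2(J)}\le C$ and $\|\widetilde Z_a-Z_a\|_{L^2(J)}\le C\delta$. By Lemma A.1, both versions of (3.1) may be integrated over $J$.

Let $\Phi(Z):=Z\log Z-Z$ and $r:=|Z-\widetilde Z|$. Integrating $\Phi'=\log$ along the segment from $Z$ to $\widetilde Z$ gives
$$|\Phi(Z)-\Phi(\widetilde Z)|\le Cr\big(1+|Z|+|\widetilde Z|+\log^+(1/r)\big).$$
Since $r\log^+(1/r)\le r\log(1/\delta)+\delta$, we obtain $\sup_a|\widetilde{\mathcal M}(a)-\mathcal M(a)|\le C\delta\log(1/\delta)$.

The expressions in braces in (4.1) therefore differ by at most $C\delta\log(1/\delta)$ for $s\in[\delta,1/\delta]$. By (B.1), the other values of $s$ contribute $O(\delta)$ to each loss. Integration in $ds/s$ completes the proof. ■

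## C Proof of Theorem 5.1

We first show that $\widehat\tau$ is consistent. Evaluate the quadratic form of $S_n$ at the extreme population eigenvectors. This shows that $[\lambda_1,\lambda_p]$ contains the population eigenvalues up to an error $o_P(1)$. Truncating those eigenvalues to this interval gives a candidate in Step 1 whose criterion tends to zero.

Hence every weak limit point of the empirical distribution of $\widehat\tau$ has Marčenko–Pastur law $F$. The law $F$ determines the function $\zeta$ of Lemma A.1 on an open set, and therefore determines $H$. So the empirical distribution of $\widehat\tau$ converges to $H$ in probability.

Along subsequences, and conditionally on the data, the simulated experiment thus satisfies Assumptions 2.1–2.3. It has normal variates and the same pair $(c,H)$.

(i) Apply (B.3) and (B.4) to the simulated experiment. They give $\widehat d\in[\lambda_1,\lambda_p]^p$ and $\widehat d\to\varphi^G$ in $L^2(F)$, in probability. Now apply Theorem 3.3(i) to the observed experiment.

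(ii) By Theorem 3.3(ii), the observed and simulated loss functions are both uniformly close to $\mathcal L$ on $\mathcal I^p$. A minimizer of one therefore minimizes the other up to $o_P(1)$. For geodesic loss, (B.3) places both unconstrained minimizers in a fixed compact cube, with probability tending to one.

(iii) Put the uniform prior on $\mathcal O_n$. By the semiparallelogram law, the posterior expected loss has a unique minimizer among positive-definite matrices. The posterior is invariant under reflection of each sample eigenvector. The minimizer commutes with these reflections, so it has the form $\widetilde S_n(d)$.

The minimax risk is therefore at least $\mathbb E\min_d\mathcal L_n^G(\Sigma,\widetilde S_n(d))$. This expectation does not depend on the orientation of $\Sigma$. It converges to $\mathcal L^G(\varphi^G)$ by (B.4), Theorem 3.3 and bounded convergence.

The risk of $\widehat S_n^G$ is also constant on $\mathcal O_n$. Since $\widehat d\in[\lambda_1,\lambda_p]^p$, its squared loss is at most $C(\lambda_1^{-1/2}+\lambda_p^{1/2})$. For a standard normal matrix $X$ with pseudoinverse $X^+$,
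$$\mathbb E\|X\|\le\sqrt n+\sqrt p,\qquad\mathbb E\|X^+\|\le\frac{e\sqrt n}{n-p}$$
(Halko et al., 2011, Propositions 10.1–10.2). The loss is thus uniformly integrable, and (i) gives convergence of the risk. ■
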